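# Statistical and Computational Barriers to Improving Invariant Matching in a Gaussian Causal Model with Random Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the response of a linear structural causal model is intervened, the invariant matching predictor of Du and Xiang adapts to a new environment using only unlabeled data. It discards the intervened children of the response. We ask how much any other method could gain from them, and answer this for an explicit Gaussian model with a known graph, in which the response has $p$ parents and $n$ intervened children. For each fixed $\epsilon\in(0,1/10)$, the intervened coefficients are independent centered Gaussians with suitably chosen variances of order $1/n$. Invariant matching has test loss $1/4$. The optimal predictor has loss below $\epsilon$ with probability tending to one, and it can be learned from $4^{n/p}\,\mathrm{poly}(n,p)$ unlabeled test samples. For large $n$ and $p\le\epsilon^6n/\log n$, we prove two lower bounds, both of which allow $\epsilon^6n$ test labels. First, with at most $4^{(1-\epsilon)n/p}$ unlabeled samples, no learner improves on invariant matching by more than $\epsilon$ in expectation. Second, if learning with errors is hard, neither does any learner computed by polynomial-size circuits. At the upper end of this range of $p$, polynomially many unlabeled samples suffice to reach the optimal loss, and polynomial time suffices given the population covariance. Under the same hardness assumption, the two cannot be had together.

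## 1. Introduction

A predictor deployed in a new environment often has access to many unlabeled observations and to few labels, if any. Structural causal models (SCMs) explain why the unlabeled data can help. A change in the assignment of the response $Y$ propagates to its descendants, and so leaves a trace in the distribution of the predictors $X$. Methods based on an invariant conditional distribution [1], [2] make no use of this trace, and they require that $Y$ is not intervened.

Du and Xiang [3] remove this requirement through the *invariant matching property* (IMP). It expresses $\mathsf E[Y\mid X_S]$ as a fixed linear combination of $X$ and a *prediction module* $\mathsf E[X_k\mid X_R]$, which can be fitted without labels. When predictors are also intervened, their Theorem 2 excludes from $S$ the intervened children of $Y$ and the descendants of those children. The excluded variables may carry almost all of the remaining information about $Y$. Since unlabeled data reveal the new assignment of $Y$, one may hope that they also reveal the new assignments of its children, at least when these are identifiable.

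We construct a model in which this hope is justified at the population level and fails for every learner with reasonable resources. The graph is fixed and known, and the interventions are independent random draws. The optimal test predictor is almost surely identifiable, and its loss is arbitrarily small. Nevertheless, improving on the IMP by more than a small constant takes exponentially many unlabeled samples in one regime. In another, it takes superpolynomial computation, assuming the hardness of learning with errors (LWE).

### A. Further Related Work

Gu et al. [4] prove that finding an invariant set of predictors is NP-hard in the worst case, even under an identification condition. Zhou et al. [5] obtain an average-case gap for recovering an invariant subspace, conditional on a sparse recovery hypothesis. In both works, the hard step is to find the invariant structure from labeled data. We give the learner that structure, so our obstacle would survive perfect causal discovery. Dörfler et al. [6] study the worst-case complexity of deciding identifiability in linear SCMs, whereas identifiability is guaranteed in our model.

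Chen and Bühlmann [7] analyze domain adaptation methods in linear SCMs. For a known Gaussian graph, Javidian [8] gives local convergence guarantees for an EM algorithm on unlabeled test data. Kostin et al. [9] determine when test labels suffice to choose among candidate invariant predictors. Ben-David and Urner [10] prove exponential sample lower bounds for nonparametric adaptation. Our model has only polynomially many parameters. It is known that a Gaussian graphical model with one hidden variable can have several isolated parameter values with the same observed distribution [11].

Our proofs borrow several ideas. Replacing a uniform matrix by a noisy low-rank one comes from Goldwasser et al. [12] and Micciancio and Peikert [13]. Transferring lattice hardness to Gaussian data appears in [14], [15]. Lattice reduction for exact signed sums follows Lagarias and Odlyzko [16] and Frieze [17]; see also [18]. Our sample threshold is of the all-or-nothing type studied for regression in [19], and its proof uses subset sums as hash functions, as in [20]. The new ingredients are an exact reduction of prediction under independent random interventions to a Gaussian signed sum, and a bound on what the other coefficients and the labels reveal.

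### B. Contribution and Structure

The model is defined in Section 2, and all results concern this model. (I) We show that the unlabeled test distribution determines the optimal predictor through one *sign matching equation* (Section 3). (II) We give algorithms that solve this equation (Section 4). (III) For $p\le\epsilon^6n/\log n$, we prove an unconditional sample lower bound. It matches the upper bound up to a polynomial factor and a factor $1-\epsilon$ in the exponent (Section 5-A). (IV) In the same range and under LWE, we prove that the IMP is within $\epsilon$ of the best efficient learner (Section 5-B). Proofs are in the appendices.

## 2. Background and Problem Formulation

Let $n\ge2$, $p\ge1$ and $d=p+n+1$. The predictors are $X=(W,Z_0,\ldots,Z_n)\in\mathbb R^d$, with $W\sim\mathcal N(0,I_p)$. In each environment,

$$
\begin{aligned}
Y&=\alpha^\top W+N_Y,\\
Z_0&=Y+N_0,\\
Z_j&=\gamma_jY+b_j^\top W+\sum_{i=0}^{j-1}B_{ji}Z_i+N_j\quad(1\le j\le n),\qquad b_n=0.
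\end{aligned}\tag{1}
$$

The noises are centered Gaussians, independent of each other and of $W$. Their variances are $1/2$ for $N_Y,N_0$ and $1$ for $N_1,\ldots,N_n$. Only the coefficients $(\alpha,\gamma,b,B)$ change between environments.

Fix $\epsilon\in(0,1/10)$, and put $\Gamma=\epsilon^{-1}$ and $\Lambda=\epsilon^{-7}$. Every environment receives an independent draw from the distribution $\Pi$, under which all free coefficients are independent and

$$
\alpha,b_1,\ldots,b_{n-1}\sim\mathcal N(0,I_p/n),\qquad
\gamma_j\sim\mathcal N(0,\Gamma/n),\qquad
B_{ji}\sim\mathcal N(0,\tau_j^2),\quad\tau_j^2=\frac{e^{\Lambda j/n}}{n}.\tag{2}
$$

Limits are taken as $n\to\infty$, and implied constants may depend on $\epsilon$. Logarithms are natural.

A *learner* knows the form of (1) and the distribution $\Pi$, and has any amount of labeled training data. From the test environment it receives $m$ unlabeled and $\ell$ labeled i.i.d. samples. It outputs a possibly nonlinear function $\hat f$, whose loss is $\mathcal L(\hat f)=\mathsf E_{\mathrm{test}}(Y-\hat f(X))^2$.

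The child $Z_0$ is not intervened and does not descend from an intervened child. Hence Assumption 2 of [3] holds, and every environment satisfies the IMP

$$
\mathsf E[Y\mid W,Z_0]=\tfrac12\,\mathsf E[Z_0\mid W]+\tfrac12Z_0.\tag{3}
$$

This predictor uses the largest set $S$ allowed by Theorem 2 of [3], and its loss is $1/4$. The optimal loss is

$$
\mathcal L^*=\operatorname{Var}(Y\mid X)=\frac1{4+\|\gamma\|^2},
$$

which converges in probability to $\epsilon/(1+4\epsilon)<\epsilon$.

**Definition 1.** The *gain* of a learner over the IMP is

$$
\operatorname{Gain}(\hat f)=\mathsf E\big[(\tfrac14-\mathcal L(\hat f))_+\big].
$$

The expectation is over the interventions, the data and the learner's randomness.

Because of the positive part, occasional large errors cannot hide frequent successes. A gain of at most $\epsilon$ implies both $\mathsf E\mathcal L(\hat f)\ge1/4-\epsilon$ and $\Pr\{\mathcal L(\hat f)\le1/4-\sqrt\epsilon\}\le\sqrt\epsilon$.

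## 3. Sign Matching and Identifiability

### A. Motivating Example

Consider the first intervened child. Its prediction module and residual variance are

$$
\mathsf E[Z_1\mid W,Z_0]=(b_1+\gamma_1\alpha/2)^\top W+(B_{10}+\gamma_1/2)Z_0,
\qquad 1+\gamma_1^2/4.
$$

The variance reveals $|\gamma_1|$. However, $(\gamma_1,b_1,B_{10})$ and $(-\gamma_1,\,b_1+\gamma_1\alpha,\,B_{10}+\gamma_1)$ give the same module and the same variance. They call for opposite corrections to (3).

The same ambiguity arises at each of $Z_1,\ldots,Z_{n-1}$. The last child is different, because $W$ is not among its parents. This supplies $p$ equations that involve all the signs at once.

### B. The Sign Matching Equation

Let $g\in(0,\infty)^n$, $s\in\{-1,1\}^n$, $\alpha\in\mathbb R^p$ and $C=(C_{ji})_{0\le i<j\le n}$. Let $H\in\mathbb R^{n\times p}$ have rows $H_j^\top$. Define

$$
v_j=\Big(4+\sum_{i=1}^jg_i^2\Big)^{-1},\qquad
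\rho_j=\sqrt{v_{j-1}/v_j},\qquad
a_j=\sqrt{v_{j-1}-v_j}=g_j\sqrt{v_{j-1}v_j},\tag{4}
$$

$$
A_j=\frac{H_j}{g_jv_j}\quad(j<n),\qquad A_n=g_nH_n.\tag{5}
$$

Write $Q(g,s,H,C,\alpha)$ for the distribution of $(X,Y)$ given by

$$
\begin{aligned}
Z_0&=\alpha^\top W+\xi_0,\\
Z_j&=A_j^\top W+\sum_{i<j}C_{ji}Z_i+\rho_j\xi_j\quad(1\le j\le n),\\
Y&=\tfrac12(\alpha^\top W+Z_0)+\sum_{j=1}^ns_ja_j\xi_j+\sqrt{v_n}\,\xi_{n+1},
\end{aligned}\tag{6}
$$

where $(W,\xi_0,\ldots,\xi_{n+1})$ is standard Gaussian. The last line writes the optimal predictor as the IMP plus $n$ orthogonal corrections.

**Proposition 1.** The distributions generated by (1) with all $\gamma_j\ne0$ are exactly the distributions $Q(g,s,H,C,\alpha)$ that satisfy the *sign matching equation*

$$
\alpha=2\sum_{j=1}^ns_jH_j.\tag{7}
$$

Under this correspondence, $\gamma_j=s_jg_j$. Whether or not (7) holds, the $X$-marginal of $Q$ determines, and is determined by, $(g,H,C,\alpha)$.

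We next describe $\Pi$ in these coordinates. Put $h_j=a_j$ for $j<n$ and $h_n=\sqrt{v_{n-1}}$. Let $\Pi_{C\mid\gamma}$ be the conditional distribution of $C$ given $\gamma$, and let $\Pi_B$ be the distribution of $B$.

**Proposition 2.** Under $\Pi$, the following hold.

1. The vector $s$ is uniform and independent of $g$. Given $(g,s)$, the variables $C,H_1,\ldots,H_n$ are independent, and $H_j\sim\mathcal N(0,h_j^2I_p/n)$.
2. $\mathsf E\,\mathrm{KL}(\Pi_{C\mid\gamma}\,\|\,\Pi_B)\le\epsilon^5n$.

The second part says that $C$ reveals little about $s$. This is the purpose of the increasing variances $\tau_j^2$. By the first part, almost surely no $s'\ne s$ solves (7), which gives the following.

**Corollary 1.** For every $p\ge1$ and Lebesgue-almost every value of the coefficients, the test distribution of $X$ determines that of $(X,Y)$ within model (1).

## 4. Algorithms

Proposition 1 leads to an estimator that uses $n+1$ prediction modules and no labels.

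**Algorithm 1 (prediction by sign matching).** The input is an estimate $\hat\Sigma$ of the test covariance $\Sigma$ of $X$.

1. Compute the lower triangular $\hat F$ with positive diagonal such that $\hat F\hat\Sigma\hat F^\top=I_d$. Let $\hat\xi_j$ be the coordinate of $\hat FX$ indexed by $Z_j$.
2. Let $-\hat\alpha$ be the $W$-part of row $Z_0$ of $\hat F$. For $j\ge1$, let $1/\hat\rho_j$ and $-\hat A_j/\hat\rho_j$ be the diagonal entry and the $W$-part of row $Z_j$.
3. Starting from $\hat v_0=1/4$, solve (4) and (5) for $\hat v,\hat a,\hat g,\hat H$. Output zero if this is impossible.
4. Choose $\hat s\in\{-1,1\}^n$ to minimize $\|\hat\alpha-2\hat H^\top\hat s\|_\infty$.
5. Output $\hat f=\frac12(\hat\alpha^\top W+Z_0)+\sum_{j=1}^n\hat s_j\hat a_j\hat\xi_j$.

**Theorem 1.** In model (1)–(2), with no test labels, $\mathcal L(\hat f)\le\mathcal L^*+o(1)$ can be achieved with probability $1-o(1)$ in each of the following cases.

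1. For any $p\ge1$, by Algorithm 1 applied to the empirical second moments of $m\ge d^{32}4^{n/p}$ samples. This takes $2^n\mathrm{poly}(d)$ operations once $\hat\Sigma$ is formed.
2. For $p\ge n$, in polynomial time from $d^{38}$ samples.
3. For $1\le p\le n$, in polynomial time given the entries of $\Sigma$ to within $2^{-n^3}$.

In the last two cases, Step 4 is replaced by solving a linear system and by lattice reduction, respectively. We have not optimized the powers of $d$.

## 5. Lower Bounds on the Generalization Error

Both lower bounds assume

$$
1\le p\le\frac{\epsilon^6n}{\log n},\qquad\ell\le\epsilon^6n.\tag{8}
$$

### A. Unrestricted Learners

**Theorem 2.** In model (1)–(2), suppose that (8) holds and $m\le4^{(1-\epsilon)n/p}$. For all sufficiently large $n$, every learner has $\operatorname{Gain}(\hat f)\le\epsilon$.

For example, let $Y$ have a single parent. With $4^{(1-\epsilon)n}$ unlabeled samples, nothing is appreciably better than the IMP. With $4^{(1+o(1))n}$ samples, the optimal loss is attained. Meanwhile the IMP itself needs only a regression of $Z_0$ on one variable.

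### B. Efficient Learners

**Definition 2.** A learner is *efficient* if $\hat f(x)$ is computed by a Boolean circuit of size $\mathrm{poly}(n)$ from binary digits of the test data and of $x$, together with random bits that are shared across queries. The circuit may depend on the training data in any way.

Computation on the training data is thus unrestricted. In particular, the exhaustive search over IMPs in [3] is free.

**Assumption 1 (LWE).** For every fixed integer $c\ge2$, let $q$ be the least prime with $q\ge k^c$, and let $n$ be polynomially bounded in $k$. Draw $P\in\mathbb Z_q^{n\times k}$, $x\in\mathbb Z_q^k$ and $y\in\mathbb Z_q^n$ independently and uniformly. Let $e$ have independent $\mathcal N(0,k)$ entries, rounded to the nearest integer. Then randomized circuits of size $\mathrm{poly}(k)$ distinguish $(P,\,Px+e\bmod q)$ from $(P,y)$ with advantage at most $k^{-\omega(1)}$.

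This is the standard decision LWE assumption with polynomial modulus. Regev [21] derives it from the worst-case quantum hardness of approximating lattice problems within polynomial factors, taken here against nonuniform algorithms.

**Theorem 3.** In model (1)–(2), suppose that (8) and Assumption 1 hold. For any polynomially bounded $m$, every efficient learner has $\operatorname{Gain}(\hat f)\le\epsilon$ for all sufficiently large $n$.

At the upper end of (8), the quantity $4^{n/p}$ is polynomial in $n$. Theorems 1 and 3 then give the following.

**Corollary 2.** In model (1)–(2), let $p=\lfloor\epsilon^6n/\log n\rfloor$. With probability $1-o(1)$, loss below $\epsilon$ is attainable from polynomially many unlabeled samples. It is also attainable in polynomial time from the population covariance of $X$. Under Assumption 1, every efficient learner that works from samples has expected loss at least $1/4-\epsilon$ for large $n$, even with $\epsilon^6n$ test labels.

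**Remark 1.** The number of labels has the right order. For a Gaussian design, least squares on $\ell>d+1$ test labels has expected loss $\mathcal L^*(1+d/(\ell-d-1))$, which is $2\mathcal L^*$ at $\ell=2d+1$. In the setting of Corollary 2, unlabeled data remove the need for labels altogether if computation is unrestricted. Under Assumption 1, they save an efficient learner at most a constant factor.

## 6. Discussion

Leaving out the intervened children of the response can increase the loss by an arbitrarily large constant factor, even when the optimal predictor is identifiable. Our results show that no general method can recover this factor from polynomially many unlabeled samples. Under LWE, no efficient method can do so even on those models where polynomially many samples are enough. A guarantee that improves on Theorem 2 of [3] therefore needs more than a known graph, generic coefficients and identifiability.

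We do not claim that the IMP is optimal on every graph, and Theorem 1 shows that it is not when $p\ge n$. Our graph is dense, the noise is Gaussian, and the constants in (2) grow quickly as $\epsilon\to0$. The algorithms also rely on known noise variances. It remains open where efficient learning becomes possible between $p=\epsilon^6n/\log n$ and $p=n$, and how large the gap is when all coefficients have the same variance.

## Appendix A. Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

Consider (1), for the moment with an arbitrary $b_n$. Put $g_j=|\gamma_j|$ and $s_j=\operatorname{sign}\gamma_j$, and write

$$
\mu_j=\mathsf E[Y\mid W,Z_0,\ldots,Z_j]=t_j^\top W+\sum_{i=0}^ju_{ji}Z_i .
$$

Completing the square in $Y$ in the joint density shows that the conditional variance is $v_j$, and that

$$
\mu_j=v_j\Big(2\alpha^\top W+2Z_0+\sum_{l=1}^j\gamma_l\Big(Z_l-b_l^\top W-\sum_{i<l}B_{li}Z_i\Big)\Big).\tag{9}
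$$

Given $(W,Z_0,\ldots,Z_{j-1})$, the variable $Z_j$ has variance $1+\gamma_j^2v_{j-1}=\rho_j^2$ and mean $A_j^\top W+\sum_{i<j}C_{ji}Z_i$, where

$$
A_j=b_j+\gamma_jt_{j-1},\qquad C_{ji}=B_{ji}+\gamma_ju_{j-1,i}.\tag{10}
$$

Let $\xi_j$ be its standardized residual. The conditional covariance of $Y$ and $Z_j$ is $\gamma_jv_{j-1}$, so

$$
\mu_j=\mu_{j-1}+s_ja_j\xi_j,\qquad t_j=t_{j-1}-\gamma_jv_jA_j,\qquad t_0=\alpha/2.\tag{11}
$$

Put $\xi_0=Z_0-\alpha^\top W$ and $\xi_{n+1}=(Y-\mu_n)/\sqrt{v_n}$. Successive standardized residuals of a Gaussian vector are independent standard Gaussians. This proves (6), with $H$ defined by (5).

By (5) and (11), $t_{n-1}=\alpha/2-\sum_{j<n}s_jH_j$. By (10), $b_n=0$ if and only if $t_{n-1}=s_nH_n$. Hence $b_n=0$ is equivalent to (7).

Conversely, given $(g,s,H,C,\alpha)$, set $\gamma_j=s_jg_j$ and solve (10) for $b_j$ and $B_{j\cdot}$ in increasing order of $j$. This is possible because $t_{j-1}$ and $u_{j-1,\cdot}$ involve only earlier assignments. The resulting SCM has distribution $Q$, and it has $b_n=0$ when (7) holds.

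Finally, the first two lines of (6) do not involve $s$. The parameters $(\alpha,A,C,\rho^2)$ are regression coefficients and residual variances of $X$. They determine $v$, $g$ and $H$ through $v_0=1/4$, (4) and (5). ∎

### B. Proof of Proposition 2

The claim about $s$ follows from symmetry. Condition on $\gamma$. By (9) and (10), $H$ is a function of $(\alpha,b)$ and $C$ is a function of $B$, so they are independent.

Put $\tilde t_j=t_j/\sqrt{v_j}$ and $\kappa_j=\gamma_j\sqrt{v_{j-1}}$. Then $\tilde t_0=\alpha$ and $\rho_j^2=1+\kappa_j^2$. Equations (10) and (11) give

$$
\frac{A_j}{\rho_j}=\frac{b_j+\kappa_j\tilde t_{j-1}}{\rho_j},\qquad
\tilde t_j=\frac{\tilde t_{j-1}-\kappa_jb_j}{\rho_j}.
$$

This is a rotation of the pair $(b_j,\tilde t_{j-1})$. Composing these rotations for $j<n$ shows that $A_1/\rho_1,\ldots,A_{n-1}/\rho_{n-1},\tilde t_{n-1}$ are i.i.d. $\mathcal N(0,I_p/n)$. Since $H_j=a_jA_j/\rho_j$ for $j<n$ and $H_n=s_n\sqrt{v_{n-1}}\,\tilde t_{n-1}$, the first part follows.

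For the second part, use the convention $\gamma_0=2$. By (9),

$$
u_{j-1,i}=v_{j-1}\Big(\gamma_i-\sum_{i<l<j}\gamma_lB_{li}\Big).
$$

As $v_{j-1}\le1/4$ and the entries of $B$ are independent and centered,

$$
\mathsf E\|u_{j-1,\cdot}\|^2\le\frac1{16}\Big(4+\Gamma+\Gamma\sum_{l=1}^{j-1}\tau_l^2\Big).\tag{12}
$$

Given $\gamma$, the earlier rows of $C$ determine the earlier rows of $B$, and hence $u_{j-1,\cdot}$. Conditionally on these rows, $C_{j\cdot}\sim\mathcal N(\gamma_ju_{j-1,\cdot},\tau_j^2I_j)$. Also, $\gamma_j$ is independent of $u_{j-1,\cdot}$. The chain rule, (12) and the bound $\sum_{j\ge1}e^{-\Lambda j/n}\le n/\Lambda$ give

$$
\mathsf E\,\mathrm{KL}(\Pi_{C\mid\gamma}\|\Pi_B)
=\sum_{j=1}^n\frac{\Gamma\,\mathsf E\|u_{j-1,\cdot}\|^2}{2n\tau_j^2}
\le\frac{\Gamma}{32n}\cdot\frac{(4+2\Gamma)n^2}{\Lambda}
=\frac{1+2\epsilon}{16}\,\epsilon^5n.\qquad\blacksquare
$$

### C. A Regularity Event

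The remaining proofs use the event

$$
\mathcal G=\{\|g\|^2\le2\Gamma,\ \min_jg_j\ge n^{-7/4}\}.
$$

Chebyshev's inequality and a union bound give $\Pr(\mathcal G^c)=O(n^{-1/4})$. On $\mathcal G$ we have $v_j\ge1/(4+2\Gamma)$, so $a_j,h_j\ge n^{-2}$ for large $n$. Each entry of $H$ then has conditional standard deviation at least $n^{-5/2}$. By Proposition 2, for every nonzero $x\in\mathbb Z^n$ and every $\eta>0$,

$$
\Pr\{\|H^\top x\|_\infty\le\eta\mid g,s\}\le(n^{5/2}\eta)^p\qquad\text{on }\mathcal G.\tag{13}
$$

## Appendix B. Proof of Theorem 1

Let $F$ be the lower triangular matrix with $FX=(W,\xi_0,\ldots,\xi_n)$, and put $\Delta=\|F\hat\Sigma F^\top-I_d\|_{\mathrm F}$.

**Lemma 1.** With $\Pi$-probability $1-o(1)$, we have $\|F\|_{\mathrm F}\le d$, and the following holds for every symmetric $\hat\Sigma$ with $\Delta\le d^{-10}$. All entries of $\hat\alpha-\alpha$ and $\hat H-H$ have absolute value at most $d^{10}\Delta$. If $\hat s=s$, then $\mathcal L(\hat f)-\mathcal L^*\le(d^{10}\Delta)^2$.

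*Proof.* Since $\rho_j\ge1$, Proposition 2, (10) and (12) give $\mathsf E\|F\|_{\mathrm F}^2=O(d)$. We may therefore assume that $\|F\|_{\mathrm F}\le d$ and that $\mathcal G$ holds.

Write $\hat F=TF$. Each row of $T$ gives the standardized residual of one coordinate on its predecessors, under the covariance $F\hat\Sigma F^\top$. The regression vector has norm at most $2\Delta$, and the residual variance is within $2\Delta$ of $1$. Each row of $T-I_d$ thus has norm $O(\Delta)$. It follows that $\|\hat\xi_j-\xi_j\|_{L^2}=O(\Delta)$, and that each row of $\hat F-F$ has norm $O(d\Delta)$.

On $\mathcal G$ we have $\rho_j=O(1)$. Hence the relative errors of $\hat\rho_j$ and $\hat v_j$ are $O(d\Delta)$ and $O(d^2\Delta)$. Both $a_j^2=v_{j-1}-v_j$ and $g_j^2=v_j^{-1}-v_{j-1}^{-1}$ are at least $d^{-4}$. So $\hat a_j$ and $\hat g_j$ are well defined, with relative error $O(d^6\Delta)$. As $\|A_j\|=O(d)$ and $1/g_n\le d^2$, equation (5) bounds the entries of $\hat H-H$ by $O(d^9\Delta)$. If $\hat s=s$, the triangle inequality gives $\|\hat f-\mu_n\|_{L^2}=O(d^7\Delta)$. ∎

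It remains to recover $s$. For the empirical second moment matrix, $\mathsf E\Delta^2=d(d+1)/m$. Thus $\Delta\le d^2/\sqrt m$ with probability $1-o(1)$. In the first two cases, Lemma 1 then gives

$$
\|(\hat\alpha-2\hat H^\top s')-2H^\top(s-s')\|_\infty\le3d^{13}/\sqrt m
\quad\text{for all }s'\in\{-1,1\}^n.\tag{14}
$$

*Case 1.* By (14) and the definition of $\hat s$,

$$
\|H^\top(s-\hat s)\|_\infty\le3d^{13}/\sqrt m\le3d^{-3}2^{-n/p}.
$$

By (13), the probability on $\mathcal G$ that some $s'\ne s$ satisfies this bound is at most $2^n(3d^{-1/2}2^{-n/p})^p=(3/\sqrt d)^p=o(1)$.

*Case 2.* Keep only the first $n$ columns of $H$ and the first $n$ entries of $\alpha$. Then $H=n^{-1/2}\operatorname{diag}(h)G$, where $G$ is a square standard Gaussian matrix. The distance of each row of $G$ from the span of the others is distributed as $|\mathcal N(0,1)|$. With probability $1-o(1)$, all these distances exceed $n^{-3/2}$, and then $\sigma_{\min}(G)\ge n^{-2}$. On $\mathcal G$ this gives $\sigma_{\min}(H)\ge n^{-9/2}$.

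For $m=d^{38}$, Lemma 1 gives $\|\hat H-H\|\le d^{-6}$, so $\sigma_{\min}(2\hat H)\ge n^{-9/2}$. Solve $2\hat H^\top x=\hat\alpha$. By (14), $\|x-s\|\le3n^5d^{-6}=o(1)$. Hence $\operatorname{sign}(x)=s$.

*Case 3.* Here $\Delta\le d^32^{-n^3}$. Put $\Omega=2^{n^2}$. By Lemma 1, rounding gives integers $y_0,\ldots,y_n$ with

$$
|y_0+\Omega\alpha_1/2|\le1,\qquad|y_j-\Omega H_{j1}|\le1\quad(1\le j\le n).
$$

Consider the lattice $\{(x,\sum_{j=0}^nx_jy_j):x\in\mathbb Z^{n+1}\}$. By (7), the choice $x=(1,s)$ gives a vector of norm at most $2(n+1)$. On an integer lattice of rank $n+1$, the LLL algorithm [22] returns in polynomial time a nonzero vector at most $2^{n/2}$ times as long as a shortest one. Its output thus has norm at most $r=2^{n/2+1}(n+1)$, and so satisfies

$$
\Big|\sum_{j=1}^n(x_j-x_0s_j)H_{j1}\Big|\le(n+2)r/\Omega.
$$

On $\mathcal G$, a fixed $x$ that is not a multiple of $(1,s)$ satisfies this with probability at most $n^{5/2}(n+2)r/\Omega$. There are at most $(2r+1)^{n+1}=2^{n^2/2+O(n\log n)}$ candidates. With probability $1-o(1)$, the output therefore has $x=x_0(1,s)$ with $x_0\ne0$, which reveals $s$. ∎

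## Appendix C. A Technical Lemma for the Proofs of Theorems 2 and 3

The training data are independent of the test environment. For each $n$, we fix them at a value for which the conditional gain is at least its average. An efficient learner then becomes a single family of circuits.

Define the truncated loss

$$
\mathcal L^\flat(f)=\mathsf E_{\mathrm{test}}\min\{(Y-f(X))^2,\ 4\log^2n\},
$$

and define $\operatorname{Gain}^\flat$ from it as in Definition 1. Clearly $\operatorname{Gain}\le\operatorname{Gain}^\flat$. We write $\mathsf I$ for mutual information and $\operatorname{Ent}$ for Shannon entropy. The next lemma does not require $H$ to be Gaussian.

**Lemma 2.** Let $(g,s)$ be distributed as under $\Pi$. Let $\mathcal O$ be a random element that is independent of $s$ and determines $g$ and $H$. Given $(\mathcal O,s)$, draw $C\sim\Pi_{C\mid\gamma}$, and let the test distribution be $Q(g,s,H,C,\alpha)$ with $\alpha=2H^\top s$. Suppose that some function $\bar\alpha$ of $(\mathcal O,s)$ satisfies the following.

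(a) $(m+n)\|\alpha-\bar\alpha\|^2\to0$ in probability.

(b) There is a deterministic partition of $\{1,\ldots,n\}$ into at most $3/\epsilon$ blocks $J$, each with $\mathsf I(s_J;\bar\alpha\mid\mathcal O)\le\epsilon^5n+o(n)$.

Then every sequence of learners with $\ell\le\epsilon^6n$ has $\operatorname{Gain}^\flat\le0.93\,\epsilon+o(1)$.

*Proof.* **Step 1: replacing $\alpha$ by $\bar\alpha$.** Let $\bar Q=Q(g,s,H,C,\bar\alpha)$. It differs from $Q$ only in the conditional means of $Z_0$ given $W$ and of $Y$ given $X$. Hence

$$
\mathrm{KL}(Q\|\bar Q)=\Big(\frac12+\frac1{8v_n}\Big)\|\alpha-\bar\alpha\|^2.
$$

By (a), the event $\mathcal G$ and Pinsker's inequality, the total variation distance between the two distributions of the test data tends to zero in probability. The two truncated losses of any $f$ differ by at most $4\log^2n\cdot\mathrm{TV}(Q,\bar Q)$, which also tends to zero in probability. Since $(1/4-\mathcal L^\flat)_+$ is bounded, replacing $Q$ by $\bar Q$ changes $\operatorname{Gain}^\flat$ by $o(1)$. We work with $\bar Q$ from now on, and put $\mu_0=(\bar\alpha^\top W+Z_0)/2$.

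**Step 2: information about the signs.** Let $\mathcal D$ consist of $\mathcal O$, $\bar\alpha$, $C$, the test data and the learner's randomness. By the chain rule,

$$
\mathsf I(s_J;\mathcal D)\le\mathsf I(s_J;\bar\alpha\mid\mathcal O)+\mathsf I(s;C,\text{data}\mid\mathcal O,\bar\alpha).
$$

The last term is at most the expected divergence of the distribution of $(C,\text{data})$ given $(\mathcal O,s)$ from any reference distribution that depends only on $(\mathcal O,\bar\alpha)$. For the reference, draw $C$ from $\Pi_B$, draw the predictors from the $X$-marginal determined by $(g,H,C,\bar\alpha)$, and draw each label from $\mathcal N(\mu_0,1/4)$.

By Proposition 2, $C$ contributes at most $\epsilon^5n$ to the divergence. The predictors contribute nothing. Since $\sum_ja_j^2+v_n=1/4$, each label contributes

$$
\tfrac12\mathsf E\log\frac1{4v_n}=\tfrac12\mathsf E\log(1+\|g\|^2/4)\le\Gamma/8.
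$$

Together with (b), this gives, for large $n$ and every block $J$,

$$
\mathsf I(s_J;\mathcal D)+\log2\le3\epsilon^5n.\tag{15}
$$

**Step 3: from the loss to the signs.** Let $R=Y-\mu_0\sim\mathcal N(0,1/4)$, and let $\phi$ be $\hat f-\mu_0$ clipped to $[-\log n,\log n]$. Considering the cases $|R|\le\log n$ and $|R|>\log n$ gives

$$
(R-\phi)^2\le\min\{(Y-\hat f)^2,4\log^2n\}+4R^2\,\mathbf 1\{|R|>\log n\}.
$$

The last term has expectation $o(1)$. For $1\le j\le n$, put $z_j=\mathsf E_{\bar Q}[\phi(X)\xi_j]$. This is a function of $\mathcal D$, because the distribution of $X$ and the functions $\mu_0,\xi_1,\ldots,\xi_n$ of $X$ do not involve $s$. Bessel's inequality for $\xi_1,\ldots,\xi_{n+1}$ gives

$$
\mathsf E_{\bar Q}(R-\phi)^2\ge v_n+\sum_{j=1}^n(s_ja_j-z_j)^2.
$$

Therefore

$$
\tfrac14-\mathcal L^\flat(\hat f)\le\sum_{j=1}^n(2s_ja_jz_j-z_j^2)+o(1).\tag{16}
$$

**Step 4: bounding the sum.** Set $\theta=1/(36\epsilon^3n)$. A term of (16) with $a_j^2>\theta$ is at most $a_j^2\le a_j^4/\theta$. Since $a_j\le g_j/4$,

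$$
\mathsf E\sum_ja_j^4/\theta\le\frac{3\Gamma^2}{256\,n\theta}=\frac{27}{64}\,\epsilon.
$$

Let $\Phi_J$ be the sum of the remaining terms in block $J$. If $s_J$ were uniform and independent of $\mathcal D$, then $\cosh x\le e^{x^2/2}$ would give

$$
\mathsf E\big[e^{\Phi_J/(2\theta)}\mid\mathcal D\big]
\le\exp\sum_{j\in J:\,a_j^2\le\theta}\Big(\frac{a_j^2z_j^2}{2\theta^2}-\frac{z_j^2}{2\theta}\Big)\le1.
$$

So $\mathsf E\,e^{(\Phi_J)_+/(2\theta)}\le2$ under the product of the marginals of $s_J$ and $\mathcal D$. The Donsker–Varadhan inequality states that $\mathsf E_\nu\psi\le\mathrm{KL}(\nu\|\nu')+\log\mathsf E_{\nu'}e^\psi$. Applying it to the joint distribution and this product, and using (15), we get

$$
\mathsf E(\Phi_J)_+\le2\theta\big(\mathsf I(s_J;\mathcal D)+\log2\big)\le\epsilon^2/6.
$$

There are at most $3/\epsilon$ blocks. Hence $\operatorname{Gain}^\flat\le(27/64+1/2)\epsilon+o(1)$. ∎

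## Appendix D. Proof of Theorem 2

We apply Lemma 2 with $\mathcal O=(g,H)$, which Proposition 2 permits. Put

$$
\eta=n^{-2}\,2^{-(1-\epsilon)n/p},\qquad\bar\alpha=\eta\lfloor\alpha/\eta\rfloor,
$$

with the floor taken coordinatewise. Condition (a) holds because $(m+n)p\eta^2\le2n^{-2}$.

For (b), split $\{1,\ldots,n\}$ into $\lceil2/\epsilon\rceil$ blocks of size at most $\epsilon n$, and fix a block $J$. We have

$$
\mathsf I(s_J;\bar\alpha\mid\mathcal O)\le\operatorname{Ent}(\bar\alpha)-\operatorname{Ent}(\bar\alpha\mid g,H,s_J).
$$

An integer variable with variance at most $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$. Each $\lfloor\alpha_i/\eta\rfloor$ has second moment at most $4/\eta^2$, so

$$
\operatorname{Ent}(\bar\alpha)\le p\log(1/\eta)+3p.
$$

Next fix $g$ in $\mathcal G$. Let $s'$ agree with $s$ on $J$ and be resampled independently elsewhere. Let $\bar\alpha'$ be the resulting value of $\bar\alpha$, computed with the same $H$. The event $s'=s$ has probability at most $2^{-(1-\epsilon)n}=(n^2\eta)^p$. If $s'\ne s$, then $\bar\alpha'=\bar\alpha$ forces $\|H^\top(s-s')\|_\infty\le\eta$. By (13),

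$$
\Pr\{\bar\alpha'=\bar\alpha\mid g\}\le2(n^{5/2}\eta)^p.
$$

Shannon entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, the entropy of $\bar\alpha$ given $(H,s_J)$ and this value of $g$ is therefore at least

$$
p\log(1/\eta)-\tfrac52p\log n-\log2.
$$

Outside $\mathcal G$, this entropy is nonnegative. Since $p\log(1/\eta)=O(n)$, $p=o(n)$ and $\Pr(\mathcal G^c)=o(1)$, we obtain

$$
\mathsf I(s_J;\bar\alpha\mid\mathcal O)\le\tfrac52p\log n+o(n)\le\epsilon^5n+o(n).
$$

Lemma 2 applies to every sequence of learners, and the theorem follows. ∎

## Appendix E. Proof of Theorem 3

Fix an efficient learner. Put $k=\lfloor\sqrt n\rfloor$ and $\delta=n^{-5}$. Choose the constant $c$ in Assumption 1 so that $q\ge m+n$ for large $n$. We compare two distributions of a matrix $M$ with entries in $\{0,\ldots,q-1\}$.

- *Uniform case:* $M$ is uniform on $\mathbb Z_q^{n\times p}$.
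- *LWE case:* $M\equiv PS+V\pmod q$. Here $P\in\mathbb Z_q^{n\times k}$ and $S\in\mathbb Z_q^{k\times p}$ are uniform, and $V$ has independent rounded $\mathcal N(0,k)$ entries.

Polynomial-size circuits distinguish these cases with advantage $o(1)$. To see this, change one column at a time. Given a challenge $(P,y)$, put $y$ in column $i$, generate the earlier columns from $P$ with fresh secrets and errors, and draw the later columns uniformly. By Assumption 1, each of the $p$ steps changes the acceptance probability by $k^{-\omega(1)}$.

**Step 1: building an environment from $M$.** Draw $(g,s)$ as under $\Pi$, and draw $C\sim\Pi_{C\mid\gamma}$ using (9) and (10). Independently given $(g,s)$, draw $H'_{ji}\sim\mathcal N(0,h_j^2/n)$ and $U_{ji}\sim\mathrm{Unif}[0,1)$. Set

$$
D=\lfloor H'/\delta\rfloor,\qquad H=\delta\Big(D+\frac{M+U}{q}\Big),\qquad\alpha=2H^\top s.\tag{17}
$$

By Proposition 1, $Q(g,s,H,C,\alpha)$ is an environment of model (1). Let $G_{\mathrm{unif}}$ and $G_{\mathrm{LWE}}$ be the learner's truncated gains on this environment in the two cases.

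**Step 2: the uniform case reproduces $\Pi$.** In this case the entries of $(M+U)/q$ are independent and uniform on $[0,1)$. The conditional density of $H_{ji}$ is thus the density $\varphi$ of $H'_{ji}$, averaged over cells of length $\delta$. The total variation distance between the two is at most

$$
\frac\delta2\int|\varphi'|=\delta\varphi(0)\le\delta n^{5/2}\qquad\text{on }\mathcal G.
$$

Summing over the $np$ entries gives at most $n^{-1/2}$. By Proposition 2, the environment is within $o(1)$ in total variation of a draw from $\Pi$. Hence

$$
\operatorname{Gain}(\hat f)\le G_{\mathrm{unif}}+o(1).\tag{18}
$$

**Step 3: the LWE case loses the signs.** We apply Lemma 2 with a single block and $\mathcal O=(g,H',U,P,S,V)$, which is independent of $s$. Define

$$
w=qD^\top s+(M-V)^\top s\in\mathbb Z^p,\qquad\bar\alpha=2\delta w/q.
$$

With probability $1-o(1)$, all entries satisfy $|H'_{ji}|\le1$ and $|V_{ji}|\le n$. This event depends only on $\mathcal O$. On it,

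$$
\|\alpha-\bar\alpha\|_\infty=\frac{2\delta}{q}\|(V+U)^\top s\|_\infty\le\frac4{n^3q}.
$$

As $q\ge m+n$, condition (a) follows.

On the same event, $|D_{ji}|\le n^5$, so $\|w\|_\infty\le2qn^6$. Moreover,

$$
w\equiv S^\top(P^\top s)\pmod q.
$$

For fixed $\mathcal O$, the vector $w$ therefore lies in one of at most $q^k$ residue classes. Each class contains at most $(4n^6+1)^p\le n^{7p}$ vectors in the stated range. Outside the event, $w$ takes at most $2^n$ values. By (8) and $\epsilon<1/10$,

$$
\mathsf I(s;\bar\alpha\mid\mathcal O)\le k\log q+7p\log n+o(n)\le\epsilon^5n+o(n).
$$

This is condition (b), and Lemma 2 gives

$$
G_{\mathrm{LWE}}\le0.93\,\epsilon+o(1).\tag{19}
$$

**Step 4: the two gains are close.** Consider the following distinguisher. Given $M$, build the environment (17), generate the test data from (6), and run the learner. Draw $n$ further labeled samples $(X^{(i)},Y^{(i)})$, and accept with probability

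$$
\Big(\frac14-\frac1n\sum_{i=1}^n\min\{(Y^{(i)}-\hat f(X^{(i)}))^2,\ 4\log^2n\}\Big)_+ .
$$

Given the environment and $\hat f$, the average has standard deviation at most $4\log^2n/\sqrt n$. The acceptance probabilities in the two cases are thus $G_{\mathrm{unif}}+o(1)$ and $G_{\mathrm{LWE}}+o(1)$.

This distinguisher can be implemented by a polynomial-size circuit with $o(1)$ error. Indeed, with probability $1-o(1)$, every random draw is polynomially bounded, and every divisor and radicand is at least $1/\mathrm{poly}(n)$. The recursion (6) is linear and has $O(n)$ stages, so numerical errors grow by a factor of at most $2^{\mathrm{poly}(n)}$. The only discontinuous operations before the final coin flip are the floor in (17) and the extraction of the digits that the learner reads. On $\mathcal G$, these are applied to variables with polynomially bounded conditional densities. With a sufficiently large polynomial number of digits, all of them return their exact values with probability $1-o(1)$.

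It follows that $|G_{\mathrm{unif}}-G_{\mathrm{LWE}}|=o(1)$. Combining this with (18) and (19) gives $\operatorname{Gain}(\hat f)\le0.93\,\epsilon+o(1)$, which is at most $\epsilon$ for large $n$. ∎
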